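# Optimal Gaussian Posteriors for Wide ReLU Networks: The Best PAC-Bayesian Bound Is Weight Decay at Half the Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to tighten a PAC-Bayesian bound is to optimize the covariance of a Gaussian posterior. We determine what this optimization achieves for bias-free ReLU networks of fixed depth $d\ge3$ and large width $h$, under a centered isotropic Gaussian prior. On every data set, a Gaussian posterior whose error beats the best constant classifier by a fixed factor has KL divergence $\Omega(h^{1-1/\lceil d/2\rceil})$. If its layers are independent, the divergence is $\Omega(h^{1-1/d})$. Both orders are attained, the second by an isotropic posterior. In contrast, a non-Gaussian posterior fits linearly separable data at a cost independent of $h$. For even $d$ we also find the exact limit. Uniformly over data sets, the PAC-Bayesian objective minimized over all Gaussian posteriors converges to the optimal weight-decay objective of a deterministic network of depth $d/2$.

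## I. Introduction

A PAC-Bayesian bound controls the test error of a randomized classifier by its training error and by the KL divergence from a posterior to a prior [1], [2]. For neural networks both distributions are usually Gaussian. With isotropic Gaussians, Neyshabur, Bhojanapalli and Srebro [3] obtained their spectrally normalized margin bound, in which the KL term grows like $h\ln h$ with the width.

Yi, Jin, Huang and Jin [4] proposed to treat the posterior covariance as an optimization variable. They restrict it to be block-diagonal across layers and construct it from sensitivity matrices. For a low-rank design they state a bound with no width factor. Their work raises the question of the true value of this optimization. We answer it, allowing the mean and the whole covariance to depend on the data.

### A. Related Works

Dziugaite and Roy [5] optimized diagonal Gaussian posteriors numerically. Pitas [6] and Ujváry et al. [7] measured experimentally how much that restriction loses. Ober and Aitchison [8] designed variational posteriors with dependence between layers.

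The closest theorem is due to Coker et al. [9]. For odd activations, they prove that the optimal fully factorized Gaussian posterior predicts like the prior as the width grows. They also show that this can fail without oddness. We treat ReLU networks and arbitrary covariances, and we find the sharp threshold and the limit at that threshold.

Our constructions place a narrow network inside a wide one. Buzaglo et al. [10] used this idea to obtain bounds linear in the width. Rubin, Davidovich and Ringel [11] argue heuristically that a few specialized units can create a feature which unmodified random layers then transmit. Our constructions use both effects.

Width-free generalization bounds are available through Rademacher complexity [12], [13], [14]. The obstruction proved here is therefore specific to the Gaussian PAC-Bayesian method.

### B. Motivation and Contributions

**Motivation.** A particular covariance gives only an upper bound on the optimal KL term. It does not tell us whether anisotropy helps, whether independence between layers is harmless, or whether the optimum is governed by a norm. These questions require lower bounds over all Gaussians.

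**Contributions.**

1. **A lower bound for every Gaussian posterior.** For any block-diagonal pattern, we bound how strongly the prediction can depend on the input (Theorem 1).
2. **Matching posteriors.** We attain this bound for every pattern (Theorem 2). Anisotropy within layers does not change the width exponent. Correlation between adjacent layers replaces $d$ by $\lceil d/2\rceil$.
3. **The exact optimum.** For even $d\ge4$, we identify the limit of the optimized bound, including its constants, as a norm-regularized training problem of depth $d/2$ (Theorem 3).

Section II fixes the setting. Section III describes how a Gaussian posterior transmits its input, and Section IV states the main results. Section V concludes, and the appendix contains the remaining proofs.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. For a random vector or matrix, $\|X\|_*=(\mathbb E\|X\|_F^2)^{1/2}$. The all-ones vector in $\mathbb R^h$ is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^T/h$.

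Let $\phi$ be the ReLU, $\xi$ a standard normal variable, and $\Psi$ its distribution function. For $s\ge0$ put
$$\psi(b,s)=\mathbb E\,\phi(b+s\xi),\qquad \chi(b,s)=\|\phi(b+s\xi)\|_*,\qquad \psi_0=\psi(0,1)=(2\pi)^{-1/2}.$$
Both functions are positively homogeneous and 1-Lipschitz in each argument. Scalar functions act on vectors coordinatewise. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $d$.

The network is
$$f_w(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)),\qquad d\ge2,$$
with $h$ units in each hidden layer and a scalar output. Its sign depends only on the direction of $x$, so we take inputs to be unit vectors, in any dimension. A sample $\mathcal S$ consists of $m$ inputs $x_i$ with labels $y_i\in\{\pm1\}$.

### A. Gaussian PAC-Bayesian Bounds

**Losses.** Let $\hat L_\gamma(f)$ be the fraction of sample points with $y_if(x_i)\le\gamma$. For a posterior $Q$, let $\hat L(Q)=\mathbb E_{w\sim Q}\hat L_0(f_w)$, and let $L(Q)$ be the corresponding test error.

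**Prior.** The prior $P$ has independent $\mathcal N(0,\sigma_l^2)$ weights in layer $l$. Rescaling a layer in both $P$ and $Q$ changes neither the predictions nor the divergence. We therefore set $\sigma_l=1$, and all results hold for every choice of the variances. We abbreviate $\mathrm{KL}(Q)=D_{\rm KL}(Q\|P)$ and consider only posteriors for which it is finite.

**The objective.** Fix $\omega>0$. Catoni's inequality [2] states that, with probability at least $1-\delta$ over an i.i.d. sample, every $Q$ satisfies
$$L(Q)\le\frac{1-\exp\!\big(-\omega\hat L(Q)-\frac{\mathrm{KL}(Q)+\ln(1/\delta)}{m}\big)}{1-e^{-\omega}}.\tag{1}$$
Optimizing this bound means minimizing $\hat L(Q)+\mathrm{KL}(Q)/(\omega m)$.

**Block patterns.** Divide the layers into consecutive groups of sizes $d_1,d_2,\dots$. A Gaussian posterior *has this pattern* if the groups are independent. The *reduced depth* of the pattern is
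$$t=\sum_i\lceil d_i/2\rceil .$$
Independent layers, as in [4], give $t=d$. An unrestricted covariance gives $t=\lceil d/2\rceil$.

**Reduced networks.** A *reduced network* of depth $t$ is a function $g(x)=u_t\in\mathbb R$, where
$$u_1=T_1x+\beta_1,\qquad u_{j+1}=T_{j+1}\,\psi(u_j,\varsigma_j)+\beta_{j+1}.$$
The hidden widths and the smoothing vectors $\varsigma_j\ge0$ are arbitrary. Its weight-decay cost is
$$\mathcal C(g)=\frac12\sum_{j=1}^t\|T_j\|_F^2+\frac\pi4\|\beta_1\|^2 .$$
We call $g$ *plain* if all $\beta_j$ and $\varsigma_j$ vanish. It is then an ordinary bias-free ReLU network.

### B. Proof Techniques

We use four standard facts.

- **(G1) Poincaré inequality.** A locally Lipschitz function $X$ of a standard Gaussian vector, with Jacobian $DX$, satisfies $\|X-\mathbb EX\|_*^2\le\mathbb E\|DX\|_F^2$.
- **(G2) Stein's identity.** If $(v,z)$ is jointly Gaussian and $\mathbb Ev=0$, then $\mathbb E[v\phi(z)]=\mathbb E[vz]\,\mathbb P[z>0]$.
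- **(G3) Moments.** A Gaussian vector satisfies $(\mathbb E\|X\|^k)^{1/k}\le C_k\|X\|_*$. A centered Gaussian matrix with at most $h$ rows and columns, whose entries have joint covariance $\preceq\tau I$, satisfies $(\mathbb E\|X\|_2^k)^{1/k}\le C_k\sqrt{\tau h}$.
- **(G4)** If $s'\ge1/2$ and $s\ge0$, then $|\Psi(b/s)-\Psi(b'/s')|\le C(|b-b'|+|s-s'|)$. Here $\Psi(b/0)$ is the indicator of $b>0$. For $s\ge1/4$ this follows by differentiation, and otherwise $|s-s'|\ge1/4$.

## III. A Layer-wise Framework

The rows of a Gaussian layer have conditional means that are affine in the earlier weights. Hence the mean pre-activation of that layer depends only on the affine part of the previous activation. We show that this affine part is in turn determined by means from at most two layers back.

### A. The General Framework

*1) Bounding the covariance.* For $Q=\mathcal N(\mu,R)$,
$$2\,\mathrm{KL}(Q)=\|\mu\|^2+\sum_\nu(\nu-1-\ln\nu),$$
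where $\nu$ runs over the eigenvalues of $R$. Fix $\tau\ge2$, and obtain $R'$ from $R$ by replacing each $\nu$ with $\min(\nu,\tau)$. Then $Q$ is a mixture of the posteriors $Q'=\mathcal N(\mu',R')$ with $\mu'\sim\mathcal N(\mu,R-R')$. Each $Q'$ has the block pattern of $Q$.

Since $\nu-1-\ln\nu\ge\nu/8$ for $\nu\ge2$,
$$\mathbb E\,\mathrm{KL}(Q')=\mathrm{KL}(Q)+\frac12\sum_{\nu>\tau}\ln\frac\nu\tau\le\Big(1+\frac8\tau\Big)\mathrm{KL}(Q).\tag{2}$$
Moreover, $1+\mathrm{KL}(Q')$ is a positive constant plus $\|\mu'\|^2/2$. By (G3),
$$\mathbb E\,(1+\mathrm{KL}(Q'))^{k/2}\le C_k(1+\mathrm{KL}(Q))^{k/2}.\tag{3}$$

For the rest of this section we assume
$$R\preceq\tau I,\qquad 1+\mathrm{KL}(Q)\le h\rho^2,\qquad\rho\le c,\tag{4}$$
where $c$ is sufficiently small. Constants may also depend on $\tau$.

*2) Splitting a layer.* Write $w=\mu+R^{1/2}w^0$, where $w^0$ is standard Gaussian with layers $G_l$. For $\nu\le\tau$ we have $\nu-1-\ln\nu\ge(\nu-1)^2/(2\tau)$. Consequently,
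$$\|\mu\|+\|R-I\|_F+\|w-w^0\|_*\le C\sqrt h\rho.\tag{5}$$

Let $U_l=\mathbb E[W_l\mid W_1,\dots,W_{l-1}]$ and $N_l=W_l-U_l$. The matrix $U_l$ is affine in the earlier layers. The matrix $N_l$ is independent of them and has covariance $\Gamma_l\preceq\tau I$. The chain rule gives
$$\mathrm{KL}(Q)=\sum_l\Big(\tfrac12\|U_l\|_*^2+D_{\rm KL}\big(\mathcal N(0,\Gamma_l)\,\|\,\mathcal N(0,I)\big)\Big),$$
and therefore
$$\sum_l\|U_l\|_*^2\le2\,\mathrm{KL}(Q),\qquad\|\Gamma_l-I\|_F\le C\sqrt h\rho.\tag{6}$$

*3) The affine part of an activation.* Fix a unit input $x$ and define
$$a_0=x,\qquad z_l=W_la_{l-1},\qquad r_l=\frac{\|\phi(z_l)\|_*}{\sqrt h},\qquad a_l=\frac{\phi(z_l)}{r_l\sqrt h}.$$
Then $\|a_l\|_*=1$, and $z_d$ is a positive multiple of $f_w(x)$. Let $R_{l,i}$ be the covariance of row $i$ of $W_l$, and put
$$\bar a_l=\mathbb Ea_l,\quad b_l=\mathbb Ez_l,\quad s_{l,i}^2=1+\bar a_{l-1}^T(R_{l,i}-I)\bar a_{l-1},\quad p_{l,i}=\Psi(b_{l,i}/s_{l,i}).$$
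Let $\Pi$ be the orthogonal projection in $L^2(Q)$ onto affine functions of $w$, applied coordinatewise. Because $U_l$ is affine,
$$b_l=\mathbb E[U_la_{l-1}]=\mathbb E[U_l\,\Pi a_{l-1}].\tag{7}$$

**Lemma 1.** *Under (4), the following statements hold uniformly in $x$.*

*(a) For $1\le l<d$, we have $r_l=2^{-1/2}+O(\rho)$ and $\|b_l\|+\|s_l-\mathbf 1\|\le C\sqrt h\rho$. For $2\le l\le d$, we have $s_{l,i}^2\ge1-1/\pi-C\rho\ge1/4$.*

*(b) For $1\le l<d$, with the second error measured in $\|\cdot\|_*$,*
$$r_l=h^{-1/2}\|\chi(b_l,s_l)\|+O(h^{-1/2}),$$
$$r_l\,\Pi a_l=h^{-1/2}\big[\psi(b_l,s_l)+\mathrm{diag}(p_l)(W_l-\mu_l)\bar a_{l-1}\big]+O(h^{-1/2}).$$

*(c) $Q[f_w(x)>0]=\Psi(b_d/s_d)+O(\rho)$.*

*Proof.* See Appendix A. ∎

### B. Block-diagonal Recursion

For two unit inputs $x,x'$, write $\Delta X=X(x)-X(x')$. Set
$$e_0=\|x-x'\|,\qquad e_l=h^{-1/2}\big(\|\Delta b_l\|+\|\Delta s_l\|\big).$$
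Let $t_l$ be the reduced depth of the pattern restricted to the first $l$ layers, with $t_0=0$.

**Lemma 2.** *Under (4), $e_l\le C(\rho^{t_l}e_0+\rho h^{-1/2})$ for $1\le l\le d$.*

*Proof.* We first claim that $|\Delta s_{l,i}|\le C\|R_{l,i}-I\|_F\|\Delta\bar a_{l-1}\|$. This follows from the definition when $s_{l,i}\ge1/2$, which holds if $l\ge2$ or $\|R_{l,i}-I\|_F\le1/2$. In the remaining case, $s_{1,i}=\|R_{1,i}^{1/2}x\|$ is $\sqrt\tau$-Lipschitz in $x$, which suffices. By (5),
$$\|\Delta s_l\|\le C\sqrt h\rho\,\|\Delta\bar a_{l-1}\|.\tag{8}$$

For $1\le l<d$, the first identity of Lemma 1(b) and the expectation of the second give
$$|\Delta r_l|+\|\Delta\bar a_l\|\le C(e_l+h^{-1/2}).\tag{9}$$

For deterministic $v$, each coordinate of $(W_l-\mu_l)v$ has variance at most $\tau\|v\|^2$. For $l\ge2$, (G4) gives $\|\Delta p_l\|\le C\sqrt h\,e_l$. Lemma 1(b) and (9) now imply
$$\|\Delta\Pi a_l\|_*\le C(e_l+e_{l-1}+h^{-1/2}).$$
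This also holds for $l=1$, because $\|W_1(x-x')\|_*\le C\sqrt h\,e_0$ implies $\|\Delta a_1\|_*\le Ce_0$.

By (6)–(8), $e_{l+1}\le C\rho\|\Delta\Pi a_l\|_*$. If layer $l+1$ begins a group, then $U_{l+1}$ is deterministic, and the bound improves to $C\rho\|\Delta\bar a_l\|$. Hence
$$e_{l+1}\le\begin{cases}C\rho\,(e_l+h^{-1/2})&\text{if layer }l+1\text{ begins a group},\\ C\rho\,(e_l+e_{l-1}+h^{-1/2})&\text{otherwise.}\end{cases}$$
We always have $t_{l+1}\le t_l+1$, and in the second case $t_{l+1}=t_{l-1}+1$. Induction finishes the proof. ∎

Thus dependence on the input loses a factor $\rho$ at least once in every two layers. With independent layers it loses this factor at every layer.

## IV. Specific Posterior Families

### A. Gaussian Posteriors with a Block Pattern

**Theorem 1.** *Let $Q$ be any Gaussian posterior with a pattern of reduced depth $t$, and let $\rho^2=(1+\mathrm{KL}(Q))/h$. For all unit inputs $x,x'$,*
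$$\big|Q[f_w(x)>0]-Q[f_w(x')>0]\big|\le C\big(\sqrt h\,\rho^{\,t}\,\|x-x'\|+\rho\big).\tag{10}$$
*In particular, suppose that the rarer label has frequency $p>0$ in a sample, and that $\hat L(Q)\le(1-\eta)p$ with $0<\eta\le1$. Then*
$$1+\mathrm{KL}(Q)\ge c\,\eta^2\,h^{1-1/t}.\tag{11}$$

*Proof.* See Appendix B. ∎

**Remark 1.** The theorem applies to multiclass networks through the difference of two output rows, divided by $\sqrt2$. This map does not increase the divergence.

In [4], the perturbation $u$ and the sensitivity matrix $A$ are scaled so that $\mathbb E\|Au\|^2\le\gamma^2/64$. Suppose that the required inequality $\|f_{w+u}(x)-f_w(x)\|_\infty\le\|Au\|$ holds at two inputs which $f_w$ assigns to different classes with margin $\gamma$. By Markov's inequality, each keeps its class with probability at least $3/4$. Then (10) forces $1+\mathrm{KL}\ge ch^{1-1/d}$.

The KL estimate behind [4, Theorem 2] stays bounded when a narrow network is padded with zeros. That derivation checks the required inequality only to first order in $u$, and no choice of sensitivity matrices can repair it.

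### B. Posteriors That Attain the Bound

**Theorem 2.** *Divide the $d$ layers into $t$ consecutive pieces of sizes $k_1,\dots,k_t$. For $F>0$ and $0<\varepsilon<1/2$ there is $h_0=h_0(d,F,\varepsilon)$ with the following property. Let $h\ge h_0$, let $\mathcal S$ be any sample, and let $g$ be a plain network of depth $t$, of any width, with $\prod_j\|T_j\|_F\le F\gamma$. Then some posterior $Q$ with independent pieces satisfies*
$$\hat L(Q)\le\hat L_\gamma(g)+\varepsilon,\qquad\mathrm{KL}(Q)\le C\,h^{1-1/t}\big(F^2\ln(1/\varepsilon)\big)^{1/t}.$$
*If all $k_j\le2$, then $Q$ is Gaussian. If all $k_j=1$, its covariance is the identity.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $d\ge3$. Fix a sample with no two collinear inputs, in which the rarer label has frequency $p>0$. As $h\to\infty$, the infimum of $\mathrm{KL}(Q)$ subject to $\hat L(Q)\le p/2$ has the following order, with constants that may depend on the sample.*

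| Posterior family | Optimal KL divergence |
|---|---|
| Isotropic, diagonal, or layer-wise block-diagonal Gaussian | $\Theta(h^{1-1/d})$ |
| Gaussian with a pattern of reduced depth $t$ | $\Theta(h^{1-1/t})$ |
| Arbitrary Gaussian | $\Theta(h^{1-1/\lceil d/2\rceil})$ |
| Arbitrary, if a linear form separates the sample | $O(1)$ |

*Proof.* The lower bounds are (11). The functions $v\mapsto\phi(v^Tx_i)$ have their kinks on different hyperplanes, so they are linearly independent. Hence a plain network of depth two separates the sample. The identity $u=\phi(u)-\phi(-u)$ extends it to any depth $t\ge2$. Cut each group into $\lceil d_i/2\rceil$ pieces of size at most two, and apply Theorem 2. For the last row, use a single piece of size $d$. ∎

**Remark 2.** The dependence on $\theta=\|x-x'\|$ in (10) is also sharp. A unit linear form separates $x$ from $x'$ with margin $\theta/2$. For $t\ge2$ and large $h$, Theorems 1 and 2 show that giving these inputs opposite labels, each with probability $3/4$, costs $\Theta(h^{1-1/t}\theta^{-2/t})$.

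**Remark 3.** Let $\Phi(w)=\prod_l\|W_l\|_2^2\sum_l\|W_l\|_F^2/\|W_l\|_2^2$. When $\gamma\le\prod_l\|W_l\|_2$, the AM–GM inequality gives $(\prod_l\|W_l\|_F^2/\gamma^2)^{1/d}\le\Phi(w)/\gamma^2$. At fixed accuracy and large width, Theorem 2 with $g=f_w$ thus has a KL term $O(h^{1-1/d}\Phi(w)/\gamma^2)$. The posterior of [3] has $h\ln h$ in place of $h^{1-1/d}$. The gain comes from moving the mean to a sparsified network.

### C. The Optimal Gaussian Posterior

**Theorem 3.** *Let $d=2t\ge4$ and $\lambda>0$. Define*
$$\mathcal J_h(\mathcal S)=\inf_{Q\ \mathrm{Gaussian}}\Big\{\hat L(Q)+\lambda\,\frac{\mathrm{KL}(Q)}{h^{1-2/d}}\Big\},$$
$$\mathcal J(\mathcal S)=\inf_g\Big\{\frac1m\sum_{i=1}^m\Psi\Big(-\frac{y_i\,g(x_i)}{\sqrt{2-2/\pi}}\Big)+\lambda\,\mathcal C(g)\Big\},$$
*where $g$ ranges over reduced networks of depth $d/2$. Then*
$$\lim_{h\to\infty}\ \sup_{\mathcal S}\ |\mathcal J_h(\mathcal S)-\mathcal J(\mathcal S)|=0,$$
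*where the supremum is over samples of all sizes and dimensions.*

*Proof.* See Appendix D. ∎

**Remark 4.** Uniformity allows the sample to grow with the width. With $\omega m\sim h^{1-2/d}/\lambda$, the theorem evaluates the best bound (1) over all Gaussian posteriors, up to $o(1)$. In particular, a good Gaussian certificate at this scale exists exactly when a network of half the depth fits the data with small weights.

The proof also exhibits an asymptotically optimal covariance. It couples layer $2j$ to the transpose of layer $2j-1$ through a low-rank matrix, and it shrinks one direction of the output layer.

## V. Conclusion

For wide ReLU networks, the width exponent of a Gaussian PAC-Bayesian bound is determined by which adjacent layers may be correlated. Covariance structure within a layer does not affect it. From depth three on, no Gaussian posterior removes the width, even on linearly separable data. At even depth the optimized bound becomes weight decay in a network of half the depth.

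These results concern fixed depth, fully connected layers and a centered prior. They do not cover priors centered at initialization, as in [5]. The proof uses homogeneity to discard the norm of each layer, so we do not claim the same exponents for networks with hidden biases. For odd depth we have found the order of the optimum but not its exact limit.

## VI. Appendix

### A. Proof of Lemma 1

*1) Comparison with the prior.* Let $\tilde a_0=x$ and $\tilde a_l=h^{-1/2}\phi(W_l\tilde a_{l-1})$, so that $a_l=\tilde a_l/\|\tilde a_l\|_*$. Put
$$Z(w)=\big(1+h^{-1/2}\|W_1x\|\big)\prod_{l\ge2}\big(1+h^{-1/2}\|W_l\|_2\big).$$
By (5) and (G3), each moment of $Z(w)$ and $Z(w^0)$ is bounded by a constant. Changing one layer at a time gives
$$\|\tilde a_l(w)-\tilde a_l(w')\|\le Ch^{-1/2}Z(w)Z(w')\|w-w'\|.\tag{12}$$
Hölder's inequality and (5) then give $\|\tilde a_l(w)-\tilde a_l(w^0)\|_*\le C\rho$.

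Under the prior, $\|\tilde a_l\|_*^2=2^{-l}$. Conditioning on the earlier layers shows that the total variance of $\tilde a_l$ under the prior is at least $(1-1/\pi)2^{-l}$. Hence, under $Q$,
$$r_l=2^{-1/2}+O(\rho),\qquad1-\|\bar a_l\|^2\ge1-1/\pi-C\rho\qquad(1\le l<d).\tag{13}$$
We also have $s_{l,i}^2\ge1-\|\bar a_{l-1}\|^2$, $|s_{l,i}-1|\le\|R_{l,i}-I\|_F$ and $\|b_l\|\le\|U_l\|_*$. This proves (a).

For $l=1$, the variable $z_{1,i}$ has law $\mathcal N(b_{1,i},s_{1,i}^2)$, and (b) holds without error by (G2). From now on fix $2\le l\le d$. Abbreviate $a=a_{l-1}$, $\zeta=a-\bar a$ and $U=U_l$, and drop the index $l$ elsewhere.

*2) Concentration.* By (12), the Jacobian of $a$ with respect to $w^0$ satisfies $\|Da\|_2\le Ch^{-1/2}Z^2$. Applying (G1) to linear forms in $a$ gives
$$\mathrm{Cov}(a)\preceq(C/h)I.\tag{14}$$
Write $U=\mathbb EU+\sum_\alpha w^0_\alpha U^\alpha$ with deterministic $U^\alpha$. Then $\sum_\alpha\|U^\alpha\|_F^2\le\|U\|_*^2$. By (G1), (14), (G3) and (6),
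$$\|U\zeta-\mathbb E[U\zeta]\|_*^2\le2\sum_\alpha\mathbb E\|U^\alpha\zeta\|^2+2\,\mathbb E\big[\|U\|_F^2\|Da\|_2^2\big]\le C\rho^2.\tag{15}$$

Let $\Gamma_i$ be the covariance of row $i$ of $N_l$. Define
$$\sigma_i^2=a^T\Gamma_ia,\qquad\bar\sigma_i^2=\bar a^T\Gamma_i\bar a+1-\|\bar a\|^2.$$
By (13), $\bar\sigma_i\ge1/2$. By (G1),
$$\mathbb E(\sigma_i-\|\sigma_i\|_*)^2\le2\,\mathrm{Var}(\sigma_i)\le C/h.$$
By (14),
$$|\mathbb E\sigma_i^2-\bar\sigma_i^2|=\big|\mathrm{Tr}\big((\Gamma_i-I)\mathrm{Cov}(a)\big)\big|\le Ch^{-1/2}\|\Gamma_i-I\|_F.$$
Together these give
$$\|\sigma_i-\bar\sigma_i\|_*^2\le C\big(1+\|\Gamma_i-I\|_F^2\big)/h.\tag{16}$$

*3) Gaussian approximation of one unit.* We can write $z_i=u_i+\sigma_i\xi_i$, where $u=Ua$ and $\xi_i$ is standard normal and independent of the earlier layers. On the event $\sigma_i=0$, use an auxiliary normal variable for $\xi_i$. Set
$$\tilde u=U\bar a+\mathbb E[U\zeta],\qquad\tilde z_i=\tilde u_i+\bar\sigma_i\xi_i.$$
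The variable $\tilde u_i$ is Gaussian, with mean $b_i$ and variance $\bar a^T(R_i-\Gamma_i)\bar a$. Hence $\tilde z_i\sim\mathcal N(b_i,s_i^2)$. Put
$$\epsilon_i^2=\|z_i-\tilde z_i\|_*^2=\|u_i-\tilde u_i\|_*^2+\|\sigma_i-\bar\sigma_i\|_*^2 .$$
By (15), (16) and (6), $\sum_i\epsilon_i^2\le C$ in a hidden layer. The output layer has one row, and there $\epsilon_1\le C\rho$.

The conditional probability that $z_i>0$, given the earlier layers, is $P_i=\Psi(u_i/\sigma_i)$. Also $p_i=\mathbb E\,\Psi(\tilde u_i/\bar\sigma_i)$. By (G4),
$$|\mathbb EP_i-p_i|\le C\epsilon_i.\tag{17}$$
For $l=d$ this is (c). Since $\phi$ is 1-Lipschitz,
$$|\mathbb E\phi(z_i)-\psi(b_i,s_i)|\le\epsilon_i,\qquad\big|\|\phi(z_i)\|_*-\chi(b_i,s_i)\big|\le\epsilon_i.\tag{18}$$
The second inequality proves the first identity in (b).

*4) The affine projection.* Let $v$ be a centered affine function of $w$ with $\|v\|_*=1$. Decompose it orthogonally as $v'+v''+v'''$. Here $v'$ is centered and affine in the earlier layers, $v''$ is linear in $N_l$, and $v'''$ is centered and independent of $W_1,\dots,W_l$. The last term contributes nothing below.

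The pair $(v',\tilde z_i)$ is jointly Gaussian. By (G2),
$$\mathbb E[v'\phi(z_i)]=p_i\,\mathbb E[v'\tilde u_i]+O(\epsilon_i).$$
Let $q\in\mathbb R^h$ be the covariance of $v''$ with row $i$ of $N_l$, so that $\|q\|\le\sqrt\tau$. Apply (G2) conditionally on the earlier layers, and then use (14) and (17):
$$\mathbb E[v''\phi(z_i)]=\mathbb E[P_i\,q^Ta]=p_i\,q^T\bar a+O(\epsilon_i+h^{-1/2}).$$
Finally, $\mathbb E[v'\tilde u_i]+q^T\bar a=\mathbb E\big[v\,((W_l-\mu_l)\bar a)_i\big]$. Since $v$ was arbitrary, these identities and (18) give
$$\big\|\Pi\phi(z_i)-\psi(b_i,s_i)-p_i((W_l-\mu_l)\bar a)_i\big\|_*\le C(\epsilon_i+h^{-1/2}).$$
The squares of these errors sum to $O(1)$. Dividing by $\sqrt h$ proves (b). ∎

### B. Proof of Theorem 1

*1) Bounded covariance.* Suppose $R\preceq2I$. If $\rho>c$, then (10) is trivial. Otherwise, by Lemma 1(c) and (G4), its left side is at most $C(\sqrt h\,e_d+\rho)$. Lemma 2 gives (10).

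*2) General covariance.* Apply step 1 to each component $Q'$ from Section III-A, with $\tau=2$. Average the resulting inequalities, using (3) with $k=t$ and $k=1$.

*3) The training error.* Let $q_+$ and $q_-$ be the largest and smallest values of $Q[f_w(x_i)>0]$ on the sample. Then $\hat L(Q)\ge p(1-q_+)+pq_-$. The hypothesis and (10) give
$$\eta\le q_+-q_-\le C(\sqrt h\rho^t+\rho).$$
Hence $\rho^2\ge c\eta^2h^{-1/t}$, which is (11). ∎

### C. Proof of Theorem 2

We prove two lemmas in the generality needed for Theorem 3.

*1) Reducing the width.* The first lemma is Maurey's sampling argument, applied to units as in [13], [14].

**Lemma 3.** *For $M,\eta>0$ there is $H=H(t,M,\eta)$ with the following property. For every sample and every reduced network $g$ with $\mathcal C(g)\le M$, there is a reduced network $g'$ of the same depth such that*
$$\mathcal C(g')\le\mathcal C(g),\qquad\frac1m\sum_i|g(x_i)-g'(x_i)|\le\eta,$$
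*and whose hidden widths, hidden biases and smoothing parameters are bounded by $H$. If $g$ is plain, so is $g'$.*

*Proof.* Absorb $\beta_1$ into $T_1$ by appending the coordinate $\sqrt{2/\pi}$ to the input. The cost becomes $\frac12\sum_j\|T_j\|_F^2$. By moving constants into the next layer, we may assume that each hidden unit applies a function
$$\vartheta(u)=\psi(u+\beta,\varsigma)-\psi(\beta,\varsigma)$$
to a linear form, with $\beta=0$ in the first layer. These functions are 1-Lipschitz and vanish at zero. They are closed under the rescalings $\vartheta\mapsto\kappa\,\vartheta(\cdot/\kappa)$, $\kappa>0$.

Process $j=1,\dots,t-1$ in turn. Give unit $i$ a mass equal to the norm of row $i$ of $T_j$ times the norm of column $i$ of $T_{j+1}$. The total mass is at most $\|T_j\|_F\|T_{j+1}\|_F$, and units of zero mass can be deleted. Draw $n$ units independently, with probabilities proportional to mass. Divide each outgoing column by $n$ times its probability. Then rescale each sampled unit so that its incoming row has norm $\|T_j\|_F/\sqrt n$.

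Each outgoing column now has norm at most $\|T_{j+1}\|_F/\sqrt n$, so neither Frobenius norm increases. The input to the next layer is estimated without bias by an average of $n$ independent vectors of norm $O_M(1)$. The later layers are $O_M(1)$-Lipschitz. Some realization therefore changes the output by $O_M(n^{-1/2})$ on average over the sample. Choose $n$ large.

All arguments of the functions $\vartheta$ now lie in a fixed bounded interval, on which the family is totally bounded. Replace each $\vartheta$ by a close member of a fixed finite subfamily. Keep $\beta=0$ in the first layer, and leave exact ReLUs unchanged. This bounds the remaining parameters. ∎

*2) Embedding a reduced network.*

**Lemma 4.** *Fix pieces of sizes $k_1,\dots,k_t$. Let $g$ be a reduced network of depth $t$, with $\beta_j=0$ whenever $k_j=1$. Put $\rho=h^{-1/(2t)}$. For large $h$ there is a posterior $Q$ with independent pieces such that*
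$$\mathrm{KL}(Q)=h\rho^2\sum_j2^{k_j-3}\|T_j\|_F^2+\frac\pi4\sum_jh\rho^{2j}\|\beta_j\|^2\tag{19}$$
*and $Q[yf_w(x)\le0]\to\Psi(-yg(x)/\sqrt2)$ for $y=\pm1$. The convergence is uniform over unit inputs of any dimension, and over networks with bounded hidden widths and parameter norms. The posterior is Gaussian if all $k_j\le2$, and has identity covariance if all $k_j=1$.*

*Proof.* Put $K_j=\sqrt{h/2}\,\rho^j$. Then $K_j\to\infty$ for $j<t$, and $K_t=2^{-1/2}$.

For $j<t$, assign to unit $i$ in layer $j$ of $g$ a set of $n_{j,i}=\lfloor K_j^2\varsigma_{j,i}^2\rfloor+1$ coordinates of $\mathbb R^h$. For large $h$, these sets can be taken disjoint within each layer. Let the columns of $E_j$ be their indicator vectors, normalized to unit length. Put $E_0=I$ and $E_t=1$.

Let $G_1,\dots,G_d$ be independent standard Gaussian matrices, and suppose that piece $j$ ends at layer $l$. Every earlier layer $l'$ of the piece is left *free*, meaning $W_{l'}=G_{l'}$. The last layer is $W_l=G_l+U_l$, where
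$$U_l=\sqrt h\rho\,E_jV_j^T+\sqrt{\pi/2}\,\rho^jE_j\beta_j\mathbf 1^T,\qquad V_j=2^{(k_j-2)/2}\,\frac{G_{l-1}}{\sqrt h}\cdots\frac{G_{l-k_j+1}}{\sqrt h}\,E_{j-1}T_j^T .$$
When $k_j=1$, the product of Gaussian matrices and the bias term are omitted.

The matrix $U_l$ is deterministic if $k_j=1$ and affine in $G_{l-1}$ if $k_j=2$. This gives the claims about the form of $Q$. We have $\|V_j\|_*^2=2^{k_j-2}\|T_j\|_F^2$, and $V_j$ is centered when $k_j\ge2$. The chain rule $\mathrm{KL}(Q)=\frac12\sum_l\|U_l\|_*^2$ now gives (19).

To follow the input, normalize the activations pathwise:
$$\check a_0=x,\qquad\check z_l=W_l\check a_{l-1},\qquad\check a_l=\phi(\check z_l)/\|\phi(\check z_l)\|.$$
The estimates below show that the denominators are nonzero with probability tending to one. We write $o_P$ and $O_P$ for orders in probability, uniform as in the statement.

In a free layer, $\check z_l$ is standard Gaussian. Hence
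$$\|\phi(\check z_l)\|=\sqrt{h/2}\,(1+o_P(1)),\qquad\mathbf 1^T\check a_l=\sqrt{h/\pi}\,(1+o_P(1)).\tag{20}$$
Let $v$ be determined by the earlier layers, with $\|v\|=O_P(1)$. By (G2) and Chebyshev's inequality over the independent rows,
$$(h^{-1/2}G_lv)^T\check a_l=(2^{-1/2}+o_P(1))\,v^T\check a_{l-1}+O_P(h^{-1/2}).\tag{21}$$

We claim that the activation $\check a$ entering piece $j$ satisfies
$$T_jE_{j-1}^T\check a=\rho^{j-1}(u_j-\beta_j+o_P(1)).$$
This is exact for $j=1$. Assume it for $j$. Apply (21) to the columns of $E_{j-1}T_j^T$ through the $k_j-1$ free layers, and use (20) for the bias. Since $h^{-1/2}=\rho^t=o(\rho^{j-1})$, the last layer of the piece has
$$\check z_l=G_l\check a_{l-1}+K_jE_j\big(u_j+o_P(1)\big).\tag{22}$$
The first term is standard Gaussian.

Suppose $j<t$. As $K_j=o(\sqrt h)$, we again have $\|\phi(\check z_l)\|=\sqrt{h/2}\,(1+o_P(1))$. Up to $o_P(K_j)$, coordinate $i$ of $E_j^T\phi(\check z_l)$ equals
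$$n_{j,i}^{-1/2}\sum_{k=1}^{n_{j,i}}\phi\big(\xi_k+K_ju_{j,i}/\sqrt{n_{j,i}}\big),$$
where the $\xi_k$ are independent standard normals. This has variance at most one, and its mean is
$$K_j\,\psi\big(u_{j,i},\sqrt{n_{j,i}}/K_j\big)=K_j\big(\psi(u_{j,i},\varsigma_{j,i})+o(1)\big).$$
Therefore $E_j^T\check a_l=\rho^j(\psi(u_j,\varsigma_j)+o_P(1))$, which proves the claim for $j+1$.

For $j=t$, (22) reads $\check z_d=\xi+g(x)/\sqrt2+o_P(1)$. This proves the convergence. ∎

*3) Conclusion of the proof.* Multiply $g$ by $2\sqrt{\ln(1/\varepsilon)}/\gamma$. By homogeneity, balance its layers so that $\|T_j\|_F^2\le(4F^2\ln(1/\varepsilon))^{1/t}$ for every $j$. Each point that originally had margin greater than $\gamma$ now satisfies $\Psi(-yg(x)/\sqrt2)\le\varepsilon/2$. Apply Lemma 3 with $\eta=\varepsilon/4$, and then Lemma 4. The divergence bound follows from (19), because $h\rho^2=h^{1-1/t}$. ∎

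### D. Proof of Theorem 3

Throughout, $\rho=h^{-1/(2t)}$ and $K_j=\sqrt{h/2}\,\rho^j$. Thus $h\rho^2=h^{1-2/d}$ and $h^{-1/2}=\rho^t$. The choice $g=0$ shows that $\mathcal J\le1/2$.

*1) Upper bound.* Take a network within $\eta<1/2$ of the infimum $\mathcal J$. Its cost is at most $1/\lambda$. Apply Lemma 3. The function $g-\beta_t$ is then uniformly bounded, so clipping $\beta_t$ at a large constant changes the loss by at most $\eta$.

Apply Lemma 4 with all $k_j=2$. By (19), $\mathrm{KL}(Q)=h\rho^2(\mathcal C(g)+o(1))$. In the output layer, replace $G_d$ with $G_d(I-(1-h^{-1})J)$. The posterior remains Gaussian, and its divergence increases by at most $\ln h=o(h\rho^2)$. By (20), the conditional variance of the noise term in (22) now tends to $1-1/\pi$. The error probability at $(x,y)$ therefore tends to $\Psi(-yg(x)/\sqrt{2-2/\pi})$.

Letting $h\to\infty$ and then $\eta\to0$ gives $\mathcal J_h\le\mathcal J+o(1)$, uniformly in $\mathcal S$.

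*2) Setup for the lower bound.* First let $R\preceq\tau I$. We may assume $\mathrm{KL}(Q)\le h\rho^2/\lambda$, since otherwise the objective exceeds one. For large $h$, Section III applies with a constant multiple of $\rho$. Constants now depend on $d,\tau,\lambda$.

Fix a unit vector $x'$, and let $\Delta$ denote the difference between an arbitrary unit input $x$ and $x'$. Lemma 2 and (9) give
$$e_l+|\Delta r_l|+\|\Delta\bar a_l\|\le C\rho^{\lceil l/2\rceil}\qquad(1\le l<d).\tag{23}$$
Lemma 1(a) and (G4) give
$$\|\psi(b_l,s_l)-\psi_0\mathbf 1\|+\|p_l-\tfrac12\mathbf 1\|\le C\sqrt h\rho.\tag{24}$$

*3) Odd layers act linearly.* Define
$$A_j=h^{-1/2}\,\mathbb E[U_{2j}G_{2j-1}],\qquad\alpha=h^{-1/2}\,\mathbb E[U_2\mathbf 1].$$
The columns of $h^{-1/2}G_{2j-1}$, together with $h^{-1/2}\mathbf 1$, are orthonormal for the inner product $\mathbb E[X^TY]$. Apply Bessel's inequality to each row of $U_{2j}$. With (6), this gives
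$$\|\alpha\|^2+\sum_{j=1}^t\|A_j\|_F^2\le2\,\mathrm{KL}(Q).\tag{25}$$

By (5), $\|(W_l-\mu_l-G_l)v\|_*\le C\sqrt h\rho\|v\|$ for deterministic $v$. Lemma 1 and (24) therefore give
$$\Pi a_1=(\pi h)^{-1/2}\mathbf 1+(2h)^{-1/2}G_1x+O(\rho).$$

For $1\le j<t$, take differences in Lemma 1(b) at layer $2j+1$. By (23) and (G4), the changes in $r$, $\psi$ and $p$ contribute $O(\rho^{j+1})$. So does the error term $O(h^{-1/2})$. The remaining term is linear in $\Delta\bar a_{2j}=O(\rho^j)$. In it we may replace $r$, $p$ and $W-\mu$ with $2^{-1/2}$, $\frac12\mathbf 1$ and $G$, at a further cost $O(\rho^{j+1})$. Hence
$$\Delta\Pi a_{2j+1}=(2h)^{-1/2}G_{2j+1}\Delta\bar a_{2j}+O(\rho^{j+1}).$$
Substituting into (7), we obtain
$$b_2=\frac{A_1x}{\sqrt2}+\frac{\alpha}{\sqrt\pi}+O(\sqrt h\rho^2),\qquad\Delta b_{2j+2}=\frac{A_{j+1}\Delta\bar a_{2j}}{\sqrt2}+O(\sqrt h\rho^{j+2}).\tag{26}$$

*4) Even layers supply the nonlinearity.* Let $l=2j$ with $1\le j<t$. By (8) and (23), $h^{-1/2}\|\Delta s_l\|=O(\rho^{j+1})$. Also $h^{-1/2}\le\rho^{j+1}$. Put $s=s_l(x')$ and $Y(x)=\psi(b_l(x),s)$. Lemma 1(b) gives
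$$r_l\bar a_l=h^{-1/2}Y+O(\rho^{j+1}),\qquad r_l^2=h^{-1}\|\chi(b_l,s)\|^2+O(\rho^{j+1}).$$

We have $\partial_b\chi^2=2\psi$ and $\partial_b\psi=\Psi(b/s)$. The estimate (24) holds, with this $s$, along the segment from $b_l(x')$ to $b_l(x)$. Integrate along the segment, using Cauchy–Schwarz and $\|\Delta b_l\|\le C\sqrt h\rho^j$:
$$\Delta(r_l^2)=\frac{2\psi_0}{h}\mathbf 1^T\Delta b_l+O(\rho^{j+1})=\frac{4\psi_0}{h}\mathbf 1^T\Delta Y+O(\rho^{j+1}).$$
Since $r_l=2^{-1/2}+O(\rho)$ and $4\psi_0^2=2/\pi$, it follows that
$$\begin{aligned}\Delta\bar a_l&=\sqrt{2/h}\,\big(\Delta Y-\psi_0\,\Delta(r_l^2)\,\mathbf 1\big)+O(\rho^{j+1})\\&=\sqrt{2/h}\,\big(I-\tfrac2\pi J\big)\Delta Y+O(\rho^{j+1}).\end{aligned}\tag{27}$$

*5) Extracting the reduced network.* Put $v_j=b_{2j}/K_j$ and $\varsigma_j=s_{2j}(x')/K_j$, and define
$$T_1=\frac{A_1}{\sqrt h\rho},\qquad\beta_1=\sqrt{\frac2\pi}\,\frac{\alpha}{\sqrt h\rho},\qquad T_{j+1}=\frac{A_{j+1}(I-\frac2\pi J)}{\sqrt h\rho}.$$
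Set $\beta_{j+1}=v_{j+1}(x')-T_{j+1}\psi(v_j(x'),\varsigma_j)$. Let $g$ be the reduced network with these parameters. Since $\|I-\frac2\pi J\|_2\le1$, inequality (25) gives
$$\mathcal C(g)\le\mathrm{KL}(Q)/(h\rho^2).\tag{28}$$

By (26), (27) and the homogeneity of $\psi$,
$$v_1=T_1x+\beta_1+O(\rho),\qquad v_{j+1}=T_{j+1}\psi(v_j,\varsigma_j)+\beta_{j+1}+O(\rho).$$
The matrices $T_j$ have bounded norms, and $\psi$ is 1-Lipschitz. Hence $\sqrt2\,b_d(x)=v_t(x)=g(x)+O(\rho)$, uniformly in $x$.

By (8) and (23), $|\Delta s_d|\le C\sqrt h\rho^{t+1}=C\rho$. Together with Lemma 1(a), this provides a number $\bar s\ge\sqrt{1-1/\pi}$ such that $s_d(x)=\bar s+O(\rho)$ for all $x$. Lemma 1(c) and (G4) now yield
$$Q[yf_w(x)\le0]\ge\Psi\Big(-\frac{y\,g(x)}{\sqrt2\,\bar s}\Big)-C\rho.$$
Multiplying $T_t$ and $\beta_t$ by $\sqrt{1-1/\pi}/\bar s\le1$ does not increase the cost. With (28), we conclude that
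$$\hat L(Q)+\lambda\,\mathrm{KL}(Q)/(h\rho^2)\ge\mathcal J(\mathcal S)-C\rho\tag{29}$$
for every Gaussian posterior with $R\preceq\tau I$.

*6) General covariance.* Let $Q$ be any Gaussian posterior with $\mathrm{KL}(Q)\le h\rho^2/\lambda$. Apply (29) to its components $Q'$ and average. By (2), the objective of $Q$ is at least $\mathcal J(\mathcal S)-C\rho-8/\tau$, where $C$ does not depend on $\mathcal S$. Letting $h\to\infty$ and then $\tau\to\infty$ completes the proof. ∎
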